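\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Dint}{\mathcal{D}^\circ}

\title{A Short Analysis of the Quantum Dual Logarithmic Barrier Method\\
for Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wu, Sampourmahani, Mohammadisiahroudi, and Terlaky states
that an inexact dual logarithmic barrier method solves a linear optimization
problem with an $m\times n$ constraint matrix to accuracy $\zeta$ using
$\Ot(m\sqrt n\,\kappa^2)$ QRAM queries and $\Oc(mn^{1.5}\log(n\mu^0/\zeta))$
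arithmetic operations. Here $\kappa$ bounds the condition number of the scaled
constraint matrix and $\mu^0$ is the initial barrier parameter. We give a short
proof with the same neighborhood and barrier update, and with larger error
tolerances. Convergence follows from one identity, the required accuracy from
one orthogonal projection, and the quantum solver from one column of a
pseudoinverse. The cost of that solver contains the normalization factor of the
block encoding. For the case where this factor is large, we show that the same
iteration meets both bounds when its directions are computed by partial updates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum linear system algorithms (QLSAs) \cite{HHL} are natural subroutines for
interior point methods (IPMs), which spend most of their time on Newton systems.
This has led to several quantum IPMs for linear optimization (LO) and its
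extensions \cite{AG,ANTZ,KP}. The output of a QLSA is read by a quantum
tomography algorithm (QTA), so an IPM that uses one must tolerate inexact
directions.

Wu, Sampourmahani, Mohammadisiahroudi, and Terlaky \cite{WSMT} use the dual
logarithmic barrier method, in which an inexact direction does not violate the
equality constraints.\footnote{Statements and numbering of \cite{WSMT} refer to
the arXiv version of December 2024.} Their main theorem, at the end of their
Section~3.2, gives
\begin{equation}\label{eq:target}
 \Ot\big(m\sqrt n\,\kappa^2\big)\ \text{QRAM queries}
 \qquad\text{and}\qquad
 \Oc\big(mn^{1.5}\log(n\mu^0/\zeta)\big)\ \text{arithmetic operations}.
\end{equation}
Their proof has three parts: a term-by-term estimate of the perturbed proximity
measure, an estimate of the angle between the exact and inexact directions, and
a solver bound taken from earlier work. The subsequent paper \cite{MWSYT} quotes
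their convergence theorem, and we know of no shorter treatment.

Two other lines of work are close to our proof. First, Roos, Terlaky, and Vial
\cite{RTV} analyze exact Newton steps by testing the new slack against the old
primal estimate, and they exploit a favorable sign in the barrier update. We use
both ideas, as does \cite{WSMT}. Our simplification is to separate the error
from the exact step before squaring, which removes the cross terms and the case
distinctions. Other inexact IPMs are analyzed in \cite{BGP,Gondzio}.

Second, Orsucci and Dunjko \cite{OD} solve a factored positive definite system
by pseudo-inverting one factor, at a cost that depends on an overlap parameter.
Dalzell \cite{Dalzell} adds a variable to the system, and Li \cite{Li} appends
the right-hand side to the matrix as a column. We use Li's matrix, and our
identity \eqref{eq:column} is a form of the decomposition in
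\cite[Theorem~2.4]{Li}. Near the central path, it displays the Newton direction
with no amplitude amplification, norm estimation, or iterative refinement.

Among classical methods, partial updating is due to Karmarkar \cite{Karmarkar}.
Vaidya \cite{Vaidya} combined it with fast matrix multiplication to solve LO
problems of bit length $L$ in $\Oc(mn^{1.5}L)$ operations.
Section~\ref{sec:partial} is a self-contained adaptation of his idea, and we
claim no novelty for that bound.

Our results relate to \eqref{eq:target} as follows.
\begin{itemize}
\item Lemmas~\ref{lem:step} and~\ref{lem:scale} replace the first two parts of
the proof in \cite{WSMT}. With the solver bound quoted there, they give the main
theorem as stated, for the same algorithm and parameters.
\item To avoid relying on that quotation, we also derive the solver bound
directly (Theorem~\ref{thm:solver}). It contains the normalization ratio $\rho$
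of the block encoding, and it yields \eqref{eq:target} when $\rho=\Ot(1)$.
\item For larger $\rho$ we do not claim that the quantum solver alone attains
\eqref{eq:target}; see Remark~\ref{rem:rho}. Instead,
Theorem~\ref{thm:final} attains \eqref{eq:target} on every instance by changing
only the solver. It also gives the resource bounds of the iterative refinement
theorem of \cite{WSMT}.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and states the quantum tools.
Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $e$ for the all-one vector and $S=\operatorname{diag}(s)$. Products,
powers, absolute values, and logarithms of vectors are entrywise, and logarithms
are natural. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a
matrix $M$, we denote the Frobenius norm by $\|M\|_F$, the pseudoinverse by
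$M^+$, and the least nonzero singular value by $\sigma_0(M)$, and we put
$\kappa(M)=\|M\|/\sigma_0(M)$. The columns of $M$ indexed by $J$ form $M_J$.
The notation $\Ot$ hides factors polylogarithmic in the dimensions, condition
number, normalization, $\mu^0$, inverse accuracy, and inverse failure
probability.

\subsection{Linear Optimization Problems}

Let $A\in\R^{m\times n}$ have rank $m$, and let $b\in\R^m$ and $c\in\R^n$. The
primal and dual problems are
\[
 \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad
 \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.
\]
Let $\Dint$ be the set of dual feasible pairs $(y,s)$ with $s>0$. Matching the
guarantee in \cite[Theorem~3.3]{WSMT}, we call a dual feasible pair
\emph{$\zeta$-approximate} if some primal feasible $x$ has duality gap
$x^Ts\le2\zeta$.

\subsection{Dual Logarithmic Barrier Method}

For $(y,s)\in\Dint$ and $\mu>0$, put
\[
 B=AS^{-1},\qquad H=BB^T,\qquad g=b/\mu-Be.
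\]
The Newton direction $\Delta y$ of the barrier $-b^Ty-\mu\sum_i\log s_i$ solves
the normal equation system
\begin{equation}\label{eq:nes}
 H\Delta y=g. \tag{NES}
\end{equation}
Let $p=B^T\Delta y$. The proximity measure is $\delta(s,\mu)=\|p\|$.

The vector $p$ solves $Bp=g$ and lies in the row space of $B$, so it is the
shortest solution of that system. Since $Ax=b$ is equivalent to
$B(sx/\mu-e)=g$, we obtain the well-known formula \cite{RTV}
\begin{equation}\label{eq:min}
 \delta(s,\mu)=\min\{\|sx/\mu-e\|:\ Ax=b\},
 \qquad\text{attained at}\quad x(s,\mu)=\mu s^{-1}(e+p).
\end{equation}

\subsection{Quantum Linear System Algorithm}

\subsubsection{Quantum Operator Input Model}\label{sec:model}

A unitary \emph{block-encodes} $M$ with normalization $\alpha$ if its top-left
block is $M/\alpha$, padded with zeros. A matrix can be stored in QRAM with a
number of arithmetic operations linear in its number of entries. It then has a
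block encoding with normalization $\|M\|_F$ that costs $\Ot(1)$ queries per use.
Block encodings of two matrices give one of their sum, and the normalizations
add \cite[Lemmas~50 and~52]{GSLW}. Their precision enters the cost only
polylogarithmically, so we treat them as exact.

As in \cite{WSMT}, each iteration has a block encoding of $B$ that takes
$\Oc(mn)$ operations to set up and $\Ot(1)$ queries to use. We denote its
normalization by $\alpha$, and let $\rho$ and $\kappa$ be such that, in every
iteration,
\begin{equation}\label{eq:model}
 \alpha\le\rho\|B\|,\qquad \sigma\le\sigma_0(B)\le\|B\|\le\kappa\sigma
\end{equation}
for some $\sigma$. Thus $\rho=\Oc(1)$ for an encoding normalized by the spectral
norm, and $\rho\le\sqrt m$ for the Frobenius encoding. We assume that $\sigma$
and $\kappa$ are known. This is usual for QLSAs, and \cite{WSMT} also needs it
to set the degree and precision of its solver. As there, gates and the classical
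control of the quantum circuits are not counted as arithmetic operations.

\subsubsection{QLSA \& QTA}

We use quantum singular value transformation (QSVT) and tomography in the
following forms.

\begin{lemma}[Theorem 41 in \cite{GSLW}, with threshold $\sigma/(2\alpha)$]
\label{lem:qsvt}
Let $U$ block-encode $M$ with normalization $\alpha$, let
$0<\sigma\le\sigma_0(M)$, and let $0<\epsilon\le1/2$. Then
$\Oc\big(\frac\alpha\sigma\log\frac{\alpha}{\sigma\epsilon}\big)$ uses of $U$
and $U^\dagger$ implement a unitary whose top-left block is within $\epsilon$ of
$\frac\sigma4M^+$.
\end{lemma}

\begin{lemma}[\cite{Huggins}; Theorem 37 in \cite{ACGN}]\label{lem:qta}
Let $v\in\mathbb C^m$ list the amplitudes of $V\ket0$ on $m$ given basis states,
where $V$ is unitary. Then $\Ot(m/\epsilon)$ controlled uses of $V$ and
$V^\dagger$ produce $d\in\R^m$ such that $\|d-\operatorname{Re}v\|\le\epsilon$
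with probability at least $1-\eta$.
\end{lemma}

The results cited for Lemma~\ref{lem:qta} estimate the expectations of $m$
observables of norm at most one, each to error $\epsilon'$, with
$\Ot(\sqrt m/\epsilon')$ uses of a state preparation unitary and its inverse.
To get the form above, take $\epsilon'=\epsilon/\sqrt m$, the state
$(\ket0\ket0+\ket1V\ket0)/\sqrt2$, and the observables
$\ket{0,0}\bra{1,j}+\ket{1,j}\bra{0,0}$. Their expectations are
$\operatorname{Re}v_j$.

\section{Inexact Feasible Dual Logarithmic Barrier Method}\label{sec:main}

We bound the number of iterations first, and then the cost of each. Throughout,
$\theta=1/(4\sqrt n)$. We assume $n\mu^0>\zeta$, since otherwise no iteration is
performed. Inside $\Oc(\cdot)$, the factor $\log(n\mu^0/\zeta)$ is understood to
be at least one.

\subsection{Polynomial Complexity}

\begin{lemma}\label{lem:step}
Let $(y,s)\in\Dint$ and $\delta(s,\mu)\le1/2$, and let $z\in\R^m$ satisfy
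\begin{equation}\label{eq:tol}
 \|B^T(\Delta y-z)\|\le 1/14.
\end{equation}
Put $y^+=y+z$, $s^+=s-A^Tz$, and $\mu^+=(1-\theta)\mu$. Then
$(y^+,s^+)\in\Dint$ and $\delta(s^+,\mu^+)\le1/2$.
\end{lemma}

\begin{proof}
Let $r=B^T(\Delta y-z)$. We have $A^Ty^++s^+=c$, and $s^+=s(e-p+r)$ is positive
because $\|p\|+\|r\|<1$. For $x=x(s,\mu)$,
\begin{equation}\label{eq:identity}
 s^+x/\mu=(e-p+r)(e+p)=e-p^2+(e+p)r.
\end{equation}
Use this $x$ in \eqref{eq:min} at $(s^+,\mu^+)$. Since $|1+p_i|\le3/2$,
\[
 (1-\theta)\,\delta(s^+,\mu^+)\le\|s^+x/\mu-(1-\theta)e\|
 \le\|\theta e-p^2\|+\tfrac32\|r\|.
\]
Each $p_i^2-2\theta$ is at most the nonnegative number $\frac14-\theta$, and
$\sum_ip_i^2\le\frac14$. Therefore
\[
 \|\theta e-p^2\|^2=n\theta^2+\sum_ip_i^2(p_i^2-2\theta)
 \le\frac1{16}+\frac14\Big(\frac14-\theta\Big)
 =\frac{1-2\theta}8\le\frac{(1-\theta)^2}8.
\]
As $1-\theta\ge3/4$, we get
$\delta(s^+,\mu^+)\le1/\sqrt8+2\|r\|\le1/\sqrt8+1/7<1/2$.
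\end{proof}

\begin{theorem}\label{thm:iter}
Start from $(y^0,s^0)\in\Dint$ with $\delta(s^0,\mu^0)\le1/2$, and repeat the
step of Lemma~\ref{lem:step} until $n\mu\le\zeta$. This takes at most
$K=\lceil4\sqrt n\log(n\mu^0/\zeta)\rceil$ steps. At the end, $x(s,\mu)$ is
primal feasible and $s^Tx(s,\mu)\le\frac32\zeta$.
\end{theorem}

\begin{proof}
We have $(1-\theta)^Kn\mu^0\le\exp(-\theta K)\,n\mu^0\le\zeta$. By
Lemma~\ref{lem:step}, every iterate lies in $\Dint$ and has $\|p\|\le1/2$. Hence
\eqref{eq:min} gives $x(s,\mu)>0$ and $s^Tx(s,\mu)=\mu e^T(e+p)\le\frac32n\mu$.
\end{proof}

Identity \eqref{eq:identity} also shows that
$\delta(s^+,\mu)\le\delta^2+\frac32\|r\|$ whenever $\delta=\delta(s,\mu)\le1/2$
and $\|r\|<1/2$. For $\|r\|\le\delta^2/3$, this is the quadratic convergence
result \cite[Theorem~3.1]{WSMT}.

\subsection{Per-iteration Complexity}

Fix an iterate with $\delta=\delta(s,\mu)\le1/2$. Call $d\in\R^m$
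\emph{admissible} if $z=\lambda d$ satisfies \eqref{eq:tol} for some real
$\lambda$. Wu et al.\ rescale a computed direction $d$ by the least-squares
factor
\begin{equation}\label{eq:lambda}
 \lambda^*=g^Td\,/\,\|B^Td\|^2\qquad(\lambda^*=0\text{ if }d=0).
\end{equation}
Because this factor is optimal, we may analyze any other factor in its place.

\begin{lemma}\label{lem:scale}
If $d$ is admissible, then $z=\lambda^*d$ satisfies \eqref{eq:tol} and
$\|B^Tz\|\le1/2$. If $\Delta y\ne0$, then every $d$ within distance
$1/(7\kappa(B))$ of $\Delta y/\|\Delta y\|$ is admissible.
\end{lemma}

\begin{proof}
Since $g^Td=p^TB^Td$, the vector $\lambda^*B^Td$ is the orthogonal projection of
$p$ onto the span of $B^Td$. This proves the first claim. For the second, take
$\lambda=\|\Delta y\|\le\delta/\sigma_0(B)$, which gives
$\|B^T(\Delta y-\lambda d)\|\le\|B\|\lambda/(7\kappa(B))\le\delta/7\le1/14$.
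\end{proof}

\begin{theorem}\label{thm:solver}
QSVT and QTA produce an admissible direction with probability at least $1-\eta$,
using $\Ot(\rho\,m\kappa^2)$ queries to QRAM and $\Oc(mn)$ arithmetic
operations.
\end{theorem}

\begin{proof}
If $g=0$, return $d=0$. Otherwise let $C=[\,B\ \ g\,]\in\R^{m\times(n+1)}$.
From $CC^T=H+gg^T$ and $g^T\Delta y=\delta^2$ we get $\sigma_0(C)\ge\sigma$ and
$CC^T\Delta y=(1+\delta^2)g$. Thus the last column of $(C^T)^+=(CC^T)^{-1}C$ is
\begin{equation}\label{eq:column}
 (C^T)^+\ket{n+1}=(CC^T)^{-1}g=\frac{\Delta y}{1+\delta^2}.
\end{equation}
Store $g$ in QRAM. Then $C=[\,B\ \ 0\,]+[\,0\ \ g\,]$, and hence $C^T$, has a
block encoding with normalization
$\alpha+\|g\|=\alpha+\|Bp\|\le\frac32\rho\kappa\sigma$. The setup takes
$\Oc(mn)$ operations.

Apply the unitary of Lemma~\ref{lem:qsvt} for $M=C^T$ to $\ket{n+1}$, and read
the $m$ amplitudes of its top block by Lemma~\ref{lem:qta}. Use
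$\epsilon=1/(140\kappa)$ in both lemmas. This costs
$\Ot(\rho\kappa)\cdot\Ot(m\kappa)$ queries. By \eqref{eq:column}, with
probability at least $1-\eta$ the output satisfies
$\|d-\Delta y/\lambda\|\le2\epsilon$, where
$\lambda=4(1+\delta^2)/\sigma\le5/\sigma$. In that case
\[
 \|B^T(\Delta y-\lambda d)\|
 \le\kappa\sigma\cdot\frac5\sigma\cdot2\epsilon=\frac1{14}.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} is Algorithm~2 of \cite{WSMT} in our notation. The step
$\lambda^*d$ does not depend on the length of $d$, so $d$ need not be
normalized.

\begin{algorithm}[H]
\caption{Inexact feasible dual logarithmic barrier method \cite{WSMT}}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: $\zeta>0$, $\tau\le1/2$, $(y^0,s^0)\in\Dint$, and
$\mu^0>0$ with $\delta(s^0,\mu^0)\le\tau$
\State $(y,s,\mu)\gets(y^0,s^0,\mu^0)$,\quad $\theta\gets1/(4\sqrt n)$
\While{$n\mu>\zeta$}
 \State $B\gets AS^{-1}$,\quad $g\gets b/\mu-Be$
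 \State \textbf{Solve}: compute an admissible direction $d$ for \eqref{eq:nes}
 \State $(y,s)\gets(y+\lambda^*d,\ s-\lambda^*A^Td)$, with $\lambda^*$ from
 \eqref{eq:lambda}
 \State $\mu\gets(1-\theta)\mu$
\EndWhile
\State \Return $(y,s)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
With QSVT and QTA in the Solve step, Algorithm~\ref{alg} returns a
$\zeta$-approximate solution with probability at least $1-\eta$. It uses
\[
 \Ot\big(\rho\,m\sqrt n\,\kappa^2\big)\ \text{queries to QRAM}
 \qquad\text{and}\qquad
 \Oc\big(mn^{1.5}\log(n\mu^0/\zeta)\big)\ \text{arithmetic operations}.
\]
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:solver} with failure probability $\eta/K$ in each of the at
most $K$ iterations. By a union bound, all directions are admissible with
probability at least $1-\eta$. Lemma~\ref{lem:scale} and Theorem~\ref{thm:iter}
then show that the output is $\zeta$-approximate. Each iteration costs
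$\Ot(\rho\,m\kappa^2)$ queries and $\Oc(mn)$ operations, since $H$ is never
formed.
\end{proof}

\begin{remark}\label{rem:rho}
The normalization also occurs in \cite{WSMT}, as the factor $\|AS^{-1}\|_F$. It
is dropped there by an appeal to iterative refinement for linear systems, giving
$\Ot(m\kappa/\epsilon)$ queries for a vector within $\epsilon$ of
$\Delta y/\|\Delta y\|$. If that bound is granted, Theorem~\ref{thm:solver} can
be skipped: take $\epsilon=1/(7\kappa)$ in Lemma~\ref{lem:scale}, and the proof
above gives \eqref{eq:target} exactly. We could not confirm that bound.
Rescaling $B$ does not change $\|B\|_F/\|B\|$, and the recent analysis of
iterative refinement in \cite{Harkness} keeps the Frobenius norm as a linear
factor. We therefore remove $\rho$ by a different argument.
\end{remark}

\subsection{Application of Partial Updates}\label{sec:partial}

The tolerance in \eqref{eq:tol} is a constant, so it is enough to know $H$ up to
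a constant factor. We use one further published fact: real $k\times k$ matrices
can be multiplied, and inverted when nonsingular, in $\Oc(k^{12/5})$ arithmetic
operations \cite{BH,CW}. The assumptions of Section~\ref{sec:model} are not
needed here.

\begin{theorem}\label{thm:final}
On every input, the Solve step can be implemented so that Algorithm~\ref{alg}
returns a $\zeta$-approximate solution using
$\Oc\big(mn^{1.5}\log(n\mu^0/\zeta)\big)$ arithmetic operations and no queries
to QRAM. In particular, \eqref{eq:target} is attained whatever the value of
$\rho$.
\end{theorem}

\begin{proof}
Divide the iterations into phases of length $T=\lceil m^{2/5}\rceil$. Let
$\bar s$ be the slack at the start of the current phase. Let $J$ be the set of
indices $i$ for which $|\log(s_i/\bar s_i)|>1/16$ has occurred in this phase, up
to and including the current iterate. Let $\tilde s$ agree with $s$ on $J$ and
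with $\bar s$ elsewhere, and take
\[
 d=\tilde H^{-1}g,\qquad \tilde H=A\tilde S^{-2}A^T.
\]

\emph{The direction is admissible.} We have
$\exp(-\frac18)H\preceq\tilde H\preceq\exp(\frac18)H$, so
\[
 \|B^T(d-\Delta y)\|=\|(H^{1/2}\tilde H^{-1}H^{1/2}-I)\,H^{1/2}\Delta y\|
 \le\big(\exp(\tfrac18)-1\big)\delta<\tfrac1{14}.
\]
Thus Lemma~\ref{lem:scale} and Theorem~\ref{thm:iter} apply.

\emph{The set $J$ is small.} A step multiplies $s$ by $e-B^Tz$, where
$\|B^Tz\|\le1/2$. As $|\log(1-t)|\le2|t|$ for $|t|\le1/2$, the vector
$|\log s^+-\log s|$ has norm at most one. The sum of these vectors over a phase
has norm at most $T$, and its entries on $J$ exceed $1/16$. Hence
$|J|\le256T^2$.

\emph{A phase costs $\Oc(Tmn)$.} At its start, compute
$\bar H=A\bar S^{-2}A^T$, $\bar H^{-1}$, and $W=\bar H^{-1}A$. Using $m\times m$
blocks, this takes $\Oc(nm^{7/5})=\Oc(Tmn)$ operations. Put
$D=\operatorname{diag}(s_i^{-2}-\bar s_i^{-2})_{i\in J}$ and $G=A_J^TW_J$. Then
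$\tilde H=\bar H+A_JDA_J^T$ and $\det(I+DG)=\det\tilde H/\det\bar H\ne0$, and
the Woodbury identity gives
\[
 d=\bar H^{-1}g-W_J(I+DG)^{-1}DW_J^Tg.
\]
Given $G$, this takes $\Oc(mn+T^{24/5})=\Oc(mn)$ operations.

As $J$ grows, extend the symmetric matrix $G$ in batches of at most $T$ new
rows. A phase has at most $T+|J|/T=\Oc(T)$ batches. Each batch is a product of a
$T\times m$ matrix and an $m\times\Oc(T^2)$ matrix, which splits into $\Oc(m)$
products of $T\times T$ blocks. It therefore costs $\Oc(mT^{12/5})=\Oc(m^2)$.

The total over $\lceil K/T\rceil$ phases is $\Oc((K+T)mn)$, and
$T=\Oc(\sqrt n)$.
\end{proof}

The last theorem of \cite{WSMT} uses iterative refinement of the LO problem to
replace $\kappa^2$ in \eqref{eq:target} by $\kappa^0$, the initial value of
$\kappa(H)$. Theorem~\ref{thm:final} gives these resource bounds as well. We do
not claim them for the refinement algorithm itself, because the estimate
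$\kappa(H)=\Oc(\kappa^0)$ used for it can fail. A refining problem has the same
matrix $A$ and replaces $(s,\mu)$ by $(ts,t^2\mu)$ for some $t>0$, which changes
neither $\delta$ nor $\kappa(H)$. Now take
\[
 A=\begin{bmatrix}1&0&0\\0&1&-1\end{bmatrix},\qquad
 b=\begin{bmatrix}1\\0\end{bmatrix},\qquad c=s^0=e,\qquad \mu^0=1.
\]
Here $H=\operatorname{diag}(s_1^{-2},\,s_2^{-2}+s_3^{-2})$ and $\kappa^0=2$.
Feasible points have $x_1=1$, $x_2=x_3$, and $s_2+s_3=2$. By \eqref{eq:min}, the
condition $\delta(s,\mu)\le1/2$ forces $s_1\le3\mu/2$ and $s_2,s_3\ge1/2$. Hence
$\kappa(H)\ge1/(18\mu^2)$, with or without refinement.

Table~\ref{tab} compares the two analyses.

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
 & Wu et al.\ \cite{WSMT} & This work\\
\midrule
Neighborhood and barrier update
 & $\delta\le\frac12$, $\theta=\frac1{4\sqrt n}$ & the same\\[2pt]
Tolerated error $\|B^T(\Delta y-z)\|$ & $\delta/10\le1/20$ & $1/14$\\
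Accuracy of the unit direction & $1/(399\kappa)$ & $1/(7\kappa)$\\
Final duality gap & $2\zeta$ & $3\zeta/2$\\
\bottomrule
\end{tabular}
\caption{Parameters and guarantees for Algorithm~\ref{alg}.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

The analysis of the quantum dual logarithmic barrier method rests on three
elementary facts. Identity \eqref{eq:identity} keeps the iterates near the
central path under an error of constant size. The rescaled step is an orthogonal
projection, so a solver needs to find only a direction. That direction is the
last column of the pseudoinverse in \eqref{eq:column}. The constant tolerance
also allows partial updates, which meet the same bounds for any normalization
and condition number. Since they use no quantum computation, an asymptotic
quantum advantage for this method would require fewer than $\Theta(mn)$
classical operations per iteration.

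\begin{thebibliography}{99}\small

\bibitem{ACGN} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en, and G.~Nannicini.
Quantum tomography using state-preparation unitaries. \emph{Proc.\ SODA},
1265--1318, 2023. Numbering as in arXiv:2207.08800.

\bibitem{AG} S.~Apers and S.~Gribling. Quantum speedups for linear programming
via interior point methods. arXiv:2311.03215, 2023.

\bibitem{ANTZ} B.~Augustino, G.~Nannicini, T.~Terlaky, and L.~F. Zuluaga.
Quantum interior point methods for semidefinite optimization. \emph{Quantum},
7:1110, 2023.

\bibitem{BGP} S.~Bellavia, J.~Gondzio, and M.~Porcelli. An inexact dual
logarithmic barrier method for solving sparse semidefinite programs.
\emph{Math.\ Program.}, 178:109--143, 2019.

\bibitem{BH} J.~R. Bunch and J.~E. Hopcroft. Triangular factorization and
inversion by fast matrix multiplication. \emph{Math.\ Comp.}, 28:231--236, 1974.

\bibitem{CW} D.~Coppersmith and S.~Winograd. Matrix multiplication via
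arithmetic progressions. \emph{J.\ Symbolic Comput.}, 9:251--280, 1990.

\bibitem{Dalzell} A.~M. Dalzell. A shortcut to an optimal quantum linear system
solver. arXiv:2406.12086, 2024.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular
value transformation and beyond: exponential improvements for quantum matrix
arithmetics. \emph{Proc.\ STOC}, 193--204, 2019. Numbering as in
arXiv:1806.01838.

\bibitem{Gondzio} J.~Gondzio. Convergence analysis of an inexact feasible
interior point method for convex quadratic programming. \emph{SIAM J.\ Optim.},
23:1510--1527, 2013.

\bibitem{Harkness} A.~Harkness, M.~Mohammadisiahroudi, B.~Augustino,
G.~Nannicini, and T.~Terlaky. An analysis of iterative refinement for quantum
linear system solvers. arXiv:2609.10250, 2026.

\bibitem{HHL} A.~W. Harrow, A.~Hassidim, and S.~Lloyd. Quantum algorithm for
linear systems of equations. \emph{Phys.\ Rev.\ Lett.}, 103:150502, 2009.

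\bibitem{Huggins} W.~J. Huggins, K.~Wan, J.~McClean, T.~E. O'Brien, N.~Wiebe,
and R.~Babbush. Nearly optimal quantum algorithm for estimating multiple
expectation values. \emph{Phys.\ Rev.\ Lett.}, 129:240501, 2022.

\bibitem{Karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear
programming. \emph{Combinatorica}, 4:373--395, 1984.

\bibitem{KP} I.~Kerenidis and A.~Prakash. A quantum interior point method for
LPs and SDPs. \emph{ACM Trans.\ Quantum Comput.}, 1(1):1--32, 2020.

\bibitem{Li} J.~Li. A new quantum linear system algorithm beyond the condition
number and its application to solving multivariate polynomial systems.
arXiv:2510.05588, 2025.

\bibitem{MWSYT} M.~Mohammadisiahroudi, Z.~Wu, P.~Sampourmahani, J.-K. You, and
T.~Terlaky. Optimal scaling quantum interior point method for linear
optimization. arXiv:2512.04510, 2025.

\bibitem{OD} D.~Orsucci and V.~Dunjko. On solving classes of positive-definite
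quantum linear systems with quadratically improved runtime in the condition
number. \emph{Quantum}, 5:573, 2021.

\bibitem{RTV} C.~Roos, T.~Terlaky, and J.-Ph. Vial. \emph{Theory and Algorithms
for Linear Optimization: An Interior Point Approach}. Wiley, 1997.

\bibitem{Vaidya} P.~M. Vaidya. Speeding-up linear programming using fast matrix
multiplication. \emph{Proc.\ FOCS}, 332--337, 1989.

\bibitem{WSMT} Z.~Wu, P.~Sampourmahani, M.~Mohammadisiahroudi, and T.~Terlaky.
A quantum dual logarithmic barrier method for linear optimization.
arXiv:2412.15977, 2024. Journal version: \emph{INFORMS J.\ Optim.},
doi:10.1287/ijoo.2024.0062.

\end{thebibliography}
\end{document}
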